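# Recovery Basins in Low-Noise Blind Deconvolution: One Criterion for All Semiconcave Coercive Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint Maximum A Posteriori (MAP) estimation of an image and a blur kernel often fails globally, so practical methods look for a local minimizer near the ground truth. We determine when the posterior has a sharp basin there. The image is drawn from the prior, which may have any semiconcave and quadratically coercive potential. This includes the exact diffusion potential of any distribution of bounded images. The kernel support and the constants of the potential are fixed, the periodic image is large, and the noise is small.

If the zeros of the true transfer function are nondegenerate, a basin with linear growth exists either for all such priors or for none. The answer depends only on these zeros and on the Mahler measure of the kernel. For a polytope of kernels, it is given by a linear program. Almost every even kernel has such a basin among even kernels exactly when its transfer function changes sign. Most kernels made of $k\ge3$ widely scattered spikes of nearly equal weights have one in the full simplex. In contrast, for almost every kernel of the simplex, there is no local minimizer near the ground truth.

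We also prove that continuous descent from a kernel without spectral zeros cannot reach a kernel with nondegenerate zeros. Finally, adding the logarithmic Mahler measure to the objective gives global recovery at low noise whenever some estimator recovers the kernel with exponentially small failure probability.

## 1. Introduction

Consider an image $\bar x\in\mathbb R^N$ on the periodic grid $(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$, observed as
$$y=\bar h\star\bar x+\sigma b,\qquad b\sim\mathcal N(0,\mathrm{Id}).$$
The unknown kernel $\bar h$ belongs to a compact subset $\Theta$ of the simplex $\Delta$ of probability vectors on $S=\{-R,\dots,R\}^2$, where $R\ge1$. The image has density $p=e^{-Nq}$ and is independent of $b$. With a flat prior on $\Theta$, the negative log-posterior per pixel is
$$L(x,h)=\frac{\|h\star x-y\|^2}{2\sigma^2}+q(x),\qquad\text{where }\ \|x\|^2=\frac1N\sum_i x_i^2 .$$

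For sparsity-promoting potentials, the global minimizer of $L$ tends to be the no-blur solution [2, 13]. Explanations of the practical success of MAP methods have focused on particular potentials and algorithms [8, 16, 19]. The recovery theorems of [11, 18] concern sparse signals and different objectives. MAP remains unstable in experiments where the prior is known exactly [6].

Nguyen, Pauwels and Weiss [15] studied the problem for learned priors. They proved that the ground truth is a stable local minimizer when $\bar x$ is a second-order critical point of a Morse–Bott potential and three transversality conditions hold. With diffusion models, they observed that blur increases the likelihood, that motion and defocus blurs produce much sharper minima than Gaussian blurs, and that small initial kernels lead to failure.

An image drawn from a diffusion prior is almost never a critical point of its potential. This leaves the central question open: *for an image actually drawn from the prior, when does the posterior have a recovery basin, and can a better prior create one?*

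**Contributions.** We answer this question for semiconcave coercive potentials, with $R$ and the constants of the potential fixed, in the limit of large images and small noise. No stationarity, independence or sparsity of the image is assumed.

- We compute the landscape to first order near any kernel with nondegenerate spectral zeros. The result does not involve the prior. It gives a *necessary and sufficient condition* for a basin with linear growth (Theorem 3.3 and Corollary 3.4).
- We verify this condition for almost every even kernel with a sign-changing transfer function, among even kernels. We also verify it in the full simplex for most kernels made of scattered spikes of nearly equal weights (Proposition 3.5 and Theorem 3.6).
- We show that the failure of MAP is also *local*. For almost every kernel of the simplex, a fixed neighborhood of the ground truth contains no local minimizer (Theorem 4.1).
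- We identify a *topological obstruction* to continuous descent from kernels without spectral zeros. For generic even kernels, imposing a sign change restores global recovery (Theorems 5.1 and 5.2).
- We prove that one explicit penalty on the kernel makes the *global* minimizer accurate whenever an exponentially reliable estimator exists (Theorem 5.3).

Two ingredients are classical. Spectral zeros have long been used to identify blurs [7, 12]. A log-determinant separates the joint and marginal objectives for Gaussian priors [1, 3, 13], and it also appears in the likelihood of a noiseless invertible filter [5]. We show that together they govern the joint posterior for general priors, including for noninvertible blurs.

## 2. The Posterior Landscape

Throughout, a bar denotes the ground truth, $|h|$ is the $\ell^1$ norm of a kernel, and $\delta_s$ is the Dirac mass at $s$. The inner product of images is normalized like $\|\cdot\|$.

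### 2.1. Admissible potentials

**Definition 2.1 (Admissible potential).** Let $K\ge1$. A function $q:\mathbb R^N\to\mathbb R$, bounded below, is *$K$-admissible* if $e^{-Nq}$ is a probability density and

1. $q-\frac K2\|\cdot\|^2$ is concave;
2. $q(x)\ge\inf q+\|x\|^2/K-K$ for all $x$.

Let $\mu$ be any probability measure on $[-1,1]^N$ and let $0<\tau\le1/2$. The diffusion prior $\mu*\mathcal N(0,\tau^2\mathrm{Id})$ has potential
$$q(x)=-\frac1N\log\int e^{-N\|x-u\|^2/2\tau^2}\,d\mu(u)+\text{const}.$$
It is admissible with $K=\tau^{-2}$. The first condition follows from the convexity of log-Laplace transforms. For the second, drop the constant and note that $q(0)\le K/2$ and $q(x)\ge K\|x\|^2/4-K/2$.

The model Morse–Bott potential $\mathrm{dist}(x,\mathcal M)^2/2\tau^2+\text{const}$ is admissible for every nonempty closed $\mathcal M\subset[-1,1]^N$. It satisfies the same two bounds, and it differs from $\frac K2\|x\|^2$ by an infimum of affine functions.

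### 2.2. The profile and the asymptotic regime

As in [8, 15], we study the profile
$$\ell(h)=\min_xL(x,h).$$

We say that a statement holds **asymptotically** if there are $c,\sigma_0,n_0>0$ such that it holds with probability at least $1-e^{-cN}$ for all $n\ge n_0$, all $0<\sigma\le\sigma_0$ and *all* $K$-admissible potentials. These three constants may depend on $K$, $R$, $\Theta$, $\bar h$ and on the fixed parameters of the statement.

**Remark 2.2 (Imperfect priors).** Suppose that the image follows a law $P$ with $\mathrm{KL}(P\,\|\,p)=o(N)$. An event of probability at most $e^{-cN}$ under the model has probability at most $(\mathrm{KL}(P\,\|\,p)+\log2)/(cN)$ under $P$. Our asymptotic statements then hold with probability tending to one.

## 3. Recovery Guarantees for Local Minimizers

### 3.1. A criterion that does not involve the prior

Capital letters denote transfer functions, as in $H(\omega)=\sum_sh_se^{-is\cdot\omega}$ for $\omega\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Integrals over tori are normalized. Define
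$$m(h)=\int_{\mathbb T^2}\log|H|,\qquad \kappa_h(v)=\int_{\mathbb T^2}\frac VH,\qquad\kappa=\kappa_{\bar h}.$$
The function $m$ is the logarithmic Mahler measure. When $V/H$ is bounded, $\kappa_h(v)$ is real and is the derivative of $m$ at $h$ in the direction $v$. Let
$$Z=\{\omega:\bar H(\omega)=0\},\qquad F=\{h\in\Theta:\ H=0\text{ on }Z\}.$$

**Definition 3.1 (Regular kernel).** The kernel $\bar h$ is *regular* in $\Theta$ in either of two cases:

- **(R1)** the differential of $\bar H:\mathbb T^2\to\mathbb C$ is invertible at every point of $Z$;
- **(R2)** all kernels of $\Theta$ are even, so that their transfer functions are real, and $\nabla\bar H\ne0$ on $Z$.

The set $Z$ is finite in the first case and is a union of curves in the second. It may be empty. In both cases, $H/\bar H$ is bounded for $h\in F$.

**Definition 3.2 (Pinned kernel).** A regular kernel $\bar h$ is *pinned* in $\Theta$ if there is $c>0$ such that
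$$\kappa(h-\bar h)\le-2c\,|h-\bar h|\qquad\text{for all }h\in F\text{ close to }\bar h .$$

In particular, $\bar h$ is pinned if it is isolated in $F$. If $\Theta$ is a polytope, so is $F$. In that case, $\bar h$ is pinned exactly when it is the unique solution of the linear program
$$\text{maximize }\int_{\mathbb T^2}H/\bar H\quad\text{subject to}\quad h\in\Theta,\quad H=0\text{ on }Z. \tag{LP}$$

**Theorem 3.3 (Local landscape).** *Let $\bar h$ be regular in $\Theta$. There are $r>0$, depending only on $(\bar h,\Theta)$, and $C$, depending also on $K$, with the following property. For all $\varepsilon,\Lambda>0$, asymptotically, every $h\in\Theta$ with $|h-\bar h|\le r$ satisfies:*

1. *if $h\in F$, then $\big|\ell(h)-\ell(\bar h)+\kappa(h-\bar h)\big|\le C|h-\bar h|^2+\varepsilon$;*
2. *if $\mathrm{dist}(h,F)\ge\varepsilon$, then $\ell(h)-\ell(\bar h)\ge\Lambda$;*
3. *if $\bar h$ is pinned with constant $c$, then $\ell(h)-\ell(\bar h)\ge c|h-\bar h|-\varepsilon$.*

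Suppose that $\bar h$ is pinned and that $\varepsilon<cr$. Minimizing $L$ under the constraint $|h-\bar h|\le r$ then gives a local minimizer $(x,h)$ of $L$ with $|h-\bar h|\le\varepsilon/c$. The radius $r$ and the slope $c$ are the same for all priors.

To state the converse, call a *regime* a sequence $(q_n,\sigma_n)$ of $K$-admissible potentials, with $K$ fixed, and noise levels $\sigma_n\to0$. It has a *recovery basin* if there are $r>0$ and a function $\psi$, positive on $(0,r]$ with $\psi(0)=0$, such that for every $\varepsilon>0$,
$$\mathbb P\Big(\ell(h)-\ell(\bar h)\ge\psi(|h-\bar h|)-\varepsilon\ \text{ for all }h\in\Theta\text{ with }|h-\bar h|\le r\Big)\to1 .$$
The basin is *sharp* if $\psi$ can be taken linear.

**Corollary 3.4 (All priors or none).** *For a regular kernel $\bar h$, the following are equivalent:*

1. *some regime has a sharp recovery basin;*
2. *every regime has a sharp recovery basin;*
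3. *$\bar h$ is pinned in $\Theta$.*

*If $\Theta$ is convex and $\bar h$ does not solve (LP), then no regime has a recovery basin of any shape.*

For a polytope, the only remaining case is a tie in (LP). There is then no sharp basin, although a flatter one is not excluded. All proofs are given in Appendix A.

### 3.2. Interpretation of the conditions

**Zeros create walls.** Suppose that $H$ vanishes at a frequency where $\bar H$ does not. Explaining the data near that frequency then requires an image whose energy diverges as $\sigma\to0$. Nondegenerate zeros survive small perturbations, so a kernel near $\bar h$ must keep them in place. This confines it to $F$.

**Volume creates a slope.** Inside $F$, a change of kernel can be compensated exactly by filtering the image. This filter multiplies volumes by about $e^{N(m(\bar h)-m(h))}$. Since $p$ integrates to one, its density at a typical image must respond by the inverse factor, to first order. This is why the slope is the same for all priors.

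### 3.3. Kernels with a recovery basin

In a smooth one-parameter family, a regular kernel is isolated in $F$ as soon as its zero set moves at nonzero speed. Motion and defocus blurs have moving zeros, whereas Gaussian transfer functions have none. This agrees with the profiles reported in [15].

We next consider two families with many parameters. Let $\Delta_{\rm ev}$ be the set of even kernels of $\Delta$.

**Proposition 3.5 (Even kernels).** *Almost every $\bar h\in\Delta_{\rm ev}$ is regular in $\Delta_{\rm ev}$, and is pinned in $\Delta_{\rm ev}$ if $\bar H$ changes sign.*

The second family models a camera trajectory sampled at $k$ times. Here the estimator knows neither the support nor the number of spikes.

**Theorem 3.6 (Scattered kernels).** *For every $k\ge3$, there is $\rho_k>0$ with the following property. Let*
$$\mathcal W=\Big\{a\in\mathbb R^k:\ \sum_ja_j=1,\ \ \max_j|a_j-1/k|\le\rho_k\Big\}.$$
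*For $\xi=(\xi_1,\dots,\xi_k)\in([-1,1]^2)^k$, let $s_j$ be a lattice point nearest to $R\xi_j$. For almost every $\xi$, the proportion of $a\in\mathcal W$ for which $\bar h=\sum_ja_j\delta_{s_j}$ is regular and pinned in the full simplex $\Delta$ tends to one as $R\to\infty$.*

This statement concerns kernels only. Theorem 3.3 then applies to each such kernel, with $R$ fixed. In the proof, the zeros lock the weights of the spikes, while the slope and the nonnegativity constraint prevent mass from appearing elsewhere.

## 4. The Blurry Trap Is Also Local

Corollary 3.4 concerns basins whose depth per pixel does not vanish. In two important cases, we can exclude local minimizers of any depth.

**Theorem 4.1 (Local failure of the MAP).** *Assume one of the following:*

1. *$\Theta=\Delta$, all entries of $\bar h$ are positive, and $\bar h$ is not even;*
2. *$\bar H$ has no zeros, $\Theta$ is a $\mathcal C^1$ submanifold near $\bar h$, and $\bar h$ is not a critical point of $m|_\Theta$.*

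*Then there are $r,c,n_0>0$, depending only on $(K,\bar h,\Theta)$, with the following property. For $n\ge n_0$ and every $K$-admissible potential, with probability at least $1-e^{-cN}$ over $\bar x$, the function $L$ has no local minimizer on $\mathbb R^N\times\Theta$ such that*
$$\|x-\bar x\|\le r\quad\text{and}\quad|h-\bar h|\le r .$$
*This holds simultaneously for all $y$ and all $\sigma>0$.*

The first case covers almost every kernel of the simplex. The descent direction amplifies the odd part of the kernel. This preserves the zeros of $H$ and increases $|H|$ wherever $H$ is not real. Nonnegativity forbids this direction when the support is not symmetric, as in Theorem 3.6.

The second case covers Gaussian-like families, in which a positive transfer function decreases with the blur parameter at a nonzero rate. It also covers every relatively interior point of $\Delta_{\rm ev}$ with $\bar H>0$, since $\kappa(\delta_0-\bar h)=\int1/\bar H-1>0$. Together with Proposition 3.5 and Corollary 3.4, this inequality gives a complete answer for generic even kernels.

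**Corollary 4.2.** *Let $\Theta=\Delta_{\rm ev}$. For almost every $\bar h$, every regime has a sharp recovery basin if $\bar H$ changes sign, and no regime has a recovery basin otherwise.*

**Remark 4.3 (Connection to the Morse–Bott guarantees).** Theorem 4.1 is compatible with [15], where $\bar x$ is a critical point of $q$. A typical image lies off the critical set, at a distance related to the thickness $\tau$ of the prior. Our radius $r$ depends on $K=\tau^{-2}$ and may be very small for thin priors. It does not shrink when the image grows or the noise vanishes.

**Remark 4.4 (A slight blur increases the likelihood).** Let $g\in\Delta\setminus\{\delta_0\}$. Apply Lemma A.5 with $h=\bar h=\delta_0$, $x=\bar x$ and $v=\delta_0-g$. The resulting image is the blurred version
$$x_t=\sum_{j\ge0}\frac{t^j}{(1+t)^{j+1}}\,g^{\star j}\star\bar x .$$
Asymptotically, $q(x_t)\le q(\bar x)-t(1-g_0)/2$ for all $t$ below a threshold depending on $K$ and $g$. For slight blurs, the preference observed in [15] therefore holds for every admissible prior.

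## 5. Reaching the Basin: Initialization and Correction

### 5.1. Small initial kernels

A kernel with more than half of its mass on one pixel, such as a narrow Gaussian, has no spectral zeros.

**Theorem 5.1 (Topological obstruction).** *Let $\bar h$ be regular in $\Theta$ with $Z\ne\emptyset$. There is $r>0$, depending only on $\bar h$, with the following property. Fix $\Lambda>0$ and a kernel $h^0\in\Theta$ without spectral zeros. Asymptotically, every continuous path in $\Theta$ that starts at $h^0$ and satisfies $\ell\le\ell(h^0)+\Lambda$ stays at distance more than $r$ from $\bar h$.*

The zeros that create a basin thus also separate it from small initializations.

### 5.2. Keeping the kernel large

For even kernels, excluding the small kernels is enough.

**Theorem 5.2 (Global recovery under a sign constraint).** *For almost every $\bar h\in\Delta_{\rm ev}$, the following holds. Let $\beta>0$ satisfy $\min\bar H\le-\beta$, and let $\Theta=\{h\in\Delta_{\rm ev}:\min H\le-\beta\}$. For every $\varepsilon>0$, asymptotically, all global minimizers $(x,h)$ of $L$ on $\mathbb R^N\times\Theta$ satisfy $|h-\bar h|\le\varepsilon$.*

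### 5.3. Removing the slope

Theorem 3.3 suggests minimizing $L(x,h)+m(h)$. The added term is explicit and requires no integration over images.

Recovery is impossible for some priors, so an identifiability assumption is necessary. We assume only that some reliable estimator exists. Let $d$ be a pseudometric on $\Theta$ with $d(h,h')\le|h-h'|$, for instance the $\ell^1$ distance modulo translations.

**Theorem 5.3 (Global recovery with the corrected objective).** *Fix $\sigma_1,\gamma,r>0$. Consider the $K$-admissible potentials for which some measurable map $\Psi:\mathbb R^N\to\Theta$ satisfies*
$$\mathbb P\big(d(\Psi(g\star\bar x+\sigma_1b),g)>r\big)\le e^{-2\gamma N}\qquad\text{for all }g\in\Theta .$$
*For every $\bar h\in\Theta$ and $\varepsilon>0$, asymptotically over these potentials, all global minimizers $(x,h)$ of $L+m$ on $\mathbb R^N\times\Theta$ satisfy $d(h,\bar h)\le2r+\varepsilon$.*

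No regularity or invertibility of $\bar h$ is needed, and the corrected objective does not use $\Psi$.

## 6. Conclusion

For large images, small noise and a regular kernel, the existence of a sharp recovery basin is a property of the kernel and of its search space. Replacing one admissible prior by another cannot change it.

Several questions remain. The noise threshold depends on $K$, and our argument gives only a logarithmic barrier, so the threshold may be very small. Bounds at realistic noise levels would be useful. It would also be interesting to solve (LP) for connected camera trajectories and for arbitrary spike weights. Finally, Theorems 5.2 and 5.3 describe global minimizers and do not provide an efficient way to compute them.

## Appendix A. Proofs

### A.1. Preliminary lemmas

Let $q$ be $K$-admissible. At each $x$, concavity provides a vector $\nabla q(x)$ such that
$$q(x')\le q(x)+\langle\nabla q(x),x'-x\rangle+\tfrac K2\|x'-x\|^2\qquad\text{for all }x'. \tag{A.1}$$

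**Lemma A.1.**

1. *We have $\|\nabla q(x)\|\le K(\|x\|+K)$ and $q(x)-\inf q\le\frac K2(\|x\|+K)^2$. In particular, $q$ is $K(\rho+K)$-Lipschitz on the ball of radius $\rho$.*
2. *There is $C_0=C_0(K)$ such that $\mathbb P(\|\bar x\|>C_0)\le e^{-N}$.*
3. *If $\Pi$ is an orthogonal projector of rank $j\ge1$, then $\mathbb P\big(\|\Pi\bar x\|^2\le j/(e^3KN)\big)\le e^{-j}$.*

*Proof.* By coercivity, $q$ has a minimizer $x^*$, and $\|x^*\|\le K$. Minimizing the right side of (A.1) gives $\|\nabla q(x)\|^2\le2K(q(x)-\inf q)$. Thus $\nabla q(x^*)=0$ and $q(x)-\inf q\le\frac K2\|x-x^*\|^2$. This proves the first claim.

Integrating the last bound shows that $\sup p\le(K/2\pi)^{N/2}$. Coercivity then gives $p(x)\le(K/2\pi)^{N/2}e^{KN-N\|x\|^2/K}$. Hence $\mathbb E\,e^{N\|\bar x\|^2/2K}\le(Ke^K)^N$, and Markov's inequality proves the second claim.

The same argument on affine slices bounds the conditional density of $\Pi\bar x$, given $\bar x-\Pi\bar x$, by $(K/2\pi)^{j/2}$. A Euclidean ball of radius $\sqrt{cj}$ in $\mathbb R^j$ has volume at most $(2\pi ec)^{j/2}$. Taking $c=1/(e^3K)$ proves the third claim. ∎

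We always work on the event $\|\bar x\|\le C_0$. When the noise is involved, we also assume $\|b\|\le2$. Both events hold asymptotically. By Lemma A.1 and coercivity, for each $\Lambda$ there is $C_\Lambda$, depending only on $K$ and $\Lambda$, such that
$$L(x,h)\le q(\bar x)+\Lambda\quad\Longrightarrow\quad\|x\|\le C_\Lambda\ \text{ and }\ \|h\star x-\bar h\star\bar x\|\le C_\Lambda\sigma. \tag{A.2}$$

Let $\mathcal K=\{h\in\mathbb R^S:\sum_sh_s=1,\ |h|\le2\}$. The next estimate is classical [4, 14].

**Lemma A.2.** *Let $f$ be a trigonometric polynomial with frequencies in $S$ and a coefficient of modulus at least $\beta$. Then $\{|f|\le\eta\}$ has measure at most $C_R(\eta/\beta)^{1/(4R)}$. Consequently, $m_\eta(h)=\int\log\max(|H|,\eta)$ converges to $m(h)$ uniformly on $\mathcal K$ as $\eta\to0$, and $m$ is continuous on $\mathcal K$.*

*Proof.* Consider first a univariate polynomial $c\prod_j(z-\zeta_j)$ of degree at most $2R$ with a coefficient of modulus at least $\beta$. Then $|c|\prod_j\max(1,|\zeta_j|)\ge4^{-R}\beta$. If its modulus at $z$ is at most $\eta<4^{-R}\beta$, some $j$ satisfies
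$$|z-\zeta_j|\le2(\eta/\beta)^{1/(2R)}\max(1,|\zeta_j|).$$
On the unit circle, this defines a set of measure $O((\eta/\beta)^{1/(2R)})$.

Now view $f$ as a polynomial in the first variable. One of its coefficients has modulus at least $\sqrt{\eta\beta}$, except when the second variable lies in a set of measure $O((\eta/\beta)^{1/(4R)})$. Applying the univariate bound again proves the estimate.

Finally, $m_\eta(h)-m(h)=\int_0^\eta\mathrm{meas}\{|H|\le t\}\,dt/t$, and each $h\in\mathcal K$ has a coefficient at least $1/\#S$. ∎

Transfer functions of kernels in $\mathcal K$ are uniformly Lipschitz. For fixed $\eta$ and large $n$, the proportion of discrete frequencies at which $|H|<\eta$ is therefore also $O(\eta^{1/(4R)})$.

### A.2. A volume inequality

The next lemma says that the ground truth nearly minimizes $q+m$ among all approximate factorizations of the blurred image. The sets $\mathcal A_g$ are used only for Theorem 5.3. Elsewhere they are empty and $\mathcal K'=\mathcal K$.

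**Lemma A.3.** *Let $\mathcal K'\subset\mathcal K$ be compact and let $\varepsilon,\rho,\gamma>0$. Let $(\mathcal A_g)_{g\in\mathcal K'}$ be deterministic Borel sets with $\mathbb P(\bar x\in\mathcal A_g)\le e^{-\gamma N}$. There is $\delta>0$ such that the following event, which depends only on $\bar x$, holds asymptotically.*

*For all $(x,h)$ with $\|x\|\le\rho$, $h\in\mathcal K'$ and $\|h\star x-\bar h\star\bar x\|\le\delta$, there are $x'$ and $g\in\mathcal K'$ with $\|x'-x\|\le\varepsilon$, $|g-h|\le\varepsilon$ and*
$$q(x)+m(h)\ \ge\ q(\bar x)+m(\bar h)-\varepsilon+\gamma\,\mathbf 1_{\mathcal A_g}(x').$$
*The constants do not depend on the sets $\mathcal A_g$.*

*Proof.* **Parameters.** Choose $\beta\le\min(\varepsilon,1)$ such that $q$ varies by at most $\varepsilon/4$ over distances $\beta$ in the ball of radius $\rho+1$. Take $\eta\in(0,1)$ small, as specified below, with $|m_\eta-m|\le\varepsilon/16$ on $\mathcal K$. Then choose $\delta\le\varepsilon$ such that $(1+\rho)\delta/\eta\le\beta/2$ and $m$ varies by at most $\varepsilon/4$ over distances $\delta$. Let $\mathcal G\subset\mathcal K'$ be a finite $\delta$-net.

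**A family of affine maps.** For $g\in\mathcal G$, call a discrete frequency *weak* if $\min(|G|,|\bar H|)<\eta$. Let $E_g$ be the space of real images whose spectrum is supported on weak frequencies. For large $n$, its dimension is $O(\eta^{1/(4R)}N)$.

Let $T_g$ be the Fourier multiplier equal to $\max(|\bar H|,\eta)/\max(|G|,\eta)$ at weak frequencies and to $\bar H/G$ elsewhere. It is real and invertible, and its norm is at most $1/\eta$. The quantity $N^{-1}\log|\det T_g|$ is a Riemann sum for $m_\eta(\bar h)-m_\eta(g)$. For large $n$, it is therefore at least $m(\bar h)-m(g)-\varepsilon/4$.

Let $W_g$ be a $\beta/2$-net of the ball of radius $\rho+C_0/\eta$ in $E_g$. It can be chosen with
$$\log\#W_g\le\dim E_g\cdot\log\big(1+4(\rho+C_0/\eta)/\beta\big).$$
We fix $\eta$ so small that this is at most $\varepsilon N/8$.

**Change of variables.** For $g\in\mathcal G$ and $w\in W_g$, put $x'=T_g\bar x+w$. Then
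$$\mathbb E\left[\big(1+e^{\gamma N}\mathbf 1_{\mathcal A_g}(x')\big)\frac{p(x')\,|\det T_g|}{p(\bar x)}\right]=1+e^{\gamma N}\,\mathbb P(\bar x\in\mathcal A_g)\le2 .$$
By Markov's inequality and a union bound, with probability at least $1-2\,\#\mathcal G\,e^{-\varepsilon N/8}$, all these points satisfy
$$q(x')\ge q(\bar x)+m(\bar h)-m(g)-\varepsilon/2+\gamma\mathbf 1_{\mathcal A_g}(x'). \tag{A.3}$$

**Approximation.** Given $(x,h)$, choose $g\in\mathcal G$ within $\delta$ of $h$. Then $\|g\star x-\bar h\star\bar x\|\le(1+\rho)\delta$. Dividing by $G$ shows that the component of $x-T_g\bar x$ orthogonal to $E_g$ has norm at most $\beta/2$. Its component in $E_g$ is within $\beta/2$ of some $w\in W_g$. Thus $x'=T_g\bar x+w$ is within $\beta$ of $x$. Replacing $q(x')$ by $q(x)$ and $m(g)$ by $m(h)$ in (A.3) costs at most $\varepsilon/2$. ∎

**Lemma A.4.** *For every $\varepsilon>0$, asymptotically,*
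$$\ell(\bar h)\le q(\bar x)+\varepsilon\qquad\text{and}\qquad\ell(h)-\ell(\bar h)\ge m(\bar h)-m(h)-\varepsilon\quad\text{for all }h\in\Delta .$$

*Proof.* Let $\Pi$ project onto the frequencies where $|\bar H|<\eta$. Choose $\eta$ so that its rank is at most $\varepsilon N/2$ for large $n$. A chi-square tail bound gives $\|\Pi b\|^2\le\varepsilon$ asymptotically.

There is an image $x$ with $\bar h\star(x-\bar x)=\sigma(b-\Pi b)$ and $\|x-\bar x\|\le2\sigma/\eta$. Then $L(x,\bar h)=\frac12\|\Pi b\|^2+q(x)$, which is at most $q(\bar x)+\varepsilon$ for small $\sigma$. This proves the first claim.

Next let $\Lambda=\max_\Delta m-\min_\Delta m$. The inequality
$$\ell(h)\ge q(\bar x)+m(\bar h)-m(h)-\varepsilon/2$$
is immediate if $\ell(h)>q(\bar x)+\Lambda$. Otherwise it follows from (A.2) and Lemma A.3, applied to a minimizer of $L(\cdot,h)$. Combine it with the first claim for $\varepsilon/2$. ∎

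### A.3. The slope and the walls

We use the elementary bound $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. If $|V|\le M|H|$, it gives
$$m(h+tv)\le m(h)+t\kappa_h(v)+M^2t^2/2\qquad(t\in\mathbb R). \tag{A.4}$$

**Lemma A.5 (Slope).** *Let $M\ge1$ and $\rho>0$. There is $C_1=C_1(K,M,\rho)$ such that, for every $\varepsilon>0$, there is $\delta>0$ for which the following event, depending only on $\bar x$, holds asymptotically.*

*Suppose that $h\in\Delta$, $\|x\|\le\rho$ and*
$$|h-\bar h|\le\delta,\qquad\|h\star x-\bar h\star\bar x\|\le\delta,\qquad q(x)\le q(\bar x)+\delta .$$
*Let $v\in\mathbb R^S$ satisfy $\sum_sv_s=0$, $|v|\le2$ and $|V|\le M|H|$. Let $B$ be the multiplier $V/H$, set to zero where $H=0$, and put $x_t=(\mathrm{Id}+tB)^{-1}x$. Then, for $0\le t\le1/(2M)$,*
$$(h+tv)\star x_t=h\star x\qquad\text{and}\qquad q(x_t)\le q(x)-t\big(\kappa_h(v)-\varepsilon\big)+C_1t^2 .$$

*Proof.* For $|t|\le1/(2M)$, the convolution identity holds frequency by frequency. Moreover, $h+tv\in\mathcal K$, $\|x_t\|\le2\rho$ and $\|x_t-x+tBx\|\le2M^2\rho t^2$.

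Set $\lambda=\langle\nabla q(x),Bx\rangle$. By (A.1) and Lemma A.1,
$$q(x_t)\le q(x)-t\lambda+C_1t^2\qquad\text{for }|t|\le1/(2M). \tag{A.5}$$
It remains to show that $\lambda\ge\kappa_h(v)-\varepsilon$. We do this by moving in the opposite direction.

Fix $u\in(0,1/(2M)]$ with $(C_1+M^2/2)u\le\varepsilon/2$, and put $\varepsilon'=u\varepsilon/6$. Choose $\delta\le\varepsilon'$ so small that $|m(h)-m(\bar h)|\le\varepsilon'$ and that Lemma A.3 applies with accuracy $\varepsilon'$ and radius $2\rho$. Applying that lemma to $(x_{-u},h-uv)$, and then using (A.4), we obtain
$$q(x_{-u})\ge q(\bar x)+m(\bar h)-m(h-uv)-\varepsilon'\ge q(x)+u\kappa_h(v)-M^2u^2/2-3\varepsilon' .$$
Comparison with (A.5) at $t=-u$ gives $\lambda\ge\kappa_h(v)-\varepsilon$. ∎

**Lemma A.6 (Walls).** *For all $\Lambda,\eta>0$, asymptotically, every $h\in\Delta$ with $\ell(h)\le\ell(\bar h)+\Lambda$ has all its spectral zeros in $\{|\bar H|<\eta\}$.*

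*Proof.* Let $x$ minimize $L(\cdot,h)$. By Lemma A.4 and (A.2), we have $\|x\|\le C$ and $\|h\star x-\bar h\star\bar x\|\le C\sigma$, where $C=C_{\Lambda+1}$. Both $H$ and $\bar H$ are $2R$-Lipschitz.

Put $r_j=2^{-j}\min(1,\eta/(8R))$. Fix an integer $J$, chosen below, and a finite $r_J$-net of $\mathbb T^2$. For a point $\omega_1$ of the net and $0\le j<J$, let
$$A_j=\{\omega:\ r_{j+1}<|\omega-\omega_1|\le r_j\},$$
and let $\Pi_j$ project onto the frequencies in $A_j\cup(-A_j)$. For large $n$, its rank is at least a universal constant times $r_j^2N$. By Lemma A.1, asymptotically $\|\Pi_j\bar x\|\ge c_1r_j$ for all $j$ and all $\omega_1$, where $c_1>0$ depends only on $K$.

Suppose that $H(\omega_0)=0$ and $|\bar H(\omega_0)|\ge\eta$. Take $\omega_1$ within $r_J$ of $\omega_0$. On $A_j\cup(-A_j)$, we have $|H|\le4Rr_j$ and $|\bar H|\ge\eta/2$. Hence, for $\sigma$ small in terms of $J$,
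$$4Rr_j\|\Pi_jx\|\ \ge\ \|\Pi_j(h\star x)\|\ \ge\ \eta c_1r_j/2-C\sigma\ \ge\ \eta c_1r_j/4 .$$
Each frequency belongs to at most two of the sets $A_j\cup(-A_j)$. Summing over $j$ gives $J(\eta c_1/16R)^2\le2C^2$. This is false if $J$ is chosen large enough. ∎

### A.4. Proof of Theorem 3.3 and Corollary 3.4

**Consequences of regularity.** If $Z\neq\emptyset$, nondegeneracy and compactness give $|\bar H|\ge c'\,\mathrm{dist}(\cdot,Z)$ for some $c'>0$. If $Z=\emptyset$, then $|\bar H|$ is bounded below. In both cases, there is $M\ge1$ such that
$$|V|\le M\,|v|\,|\bar H|\qquad\text{whenever }V=0\text{ on }Z. \tag{A.6}$$

For each $z\in Z$, we choose a compact set $U_z$ with $U_z\cap Z=\{z\}$. In case (R1), it is a small disc, on whose boundary $\bar H$ has winding number $\pm1$. In case (R2), it is a normal segment of fixed small length, at whose ends $\bar H$ has opposite signs and is uniformly bounded away from zero. These properties are stable under uniform perturbations. Thus, for some $r\le1/(2M)$, every $h\in\Theta$ with $|h-\bar h|\le r$ has a spectral zero in every $U_z$.

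**First claim.** Write $h=\bar h+tv$, with $t=|h-\bar h|$ and $|v|=1$. The lower bound follows from Lemma A.4, (A.4) and (A.6).

For the upper bound, let $x$ minimize $L(\cdot,\bar h)$. By Lemma A.4 and (A.2), the pair $(x,\bar h)$ asymptotically satisfies the hypotheses of Lemma A.5, with $\rho$ depending only on $K$. The data term is constant along the curve given by that lemma. Hence
$$\ell(h)\le L(x_t,h)\le\ell(\bar h)-t\kappa(v)+C_1t^2+\varepsilon .$$

**Second claim.** By Lemma A.6, it suffices to find $\eta>0$ such that every $h\in\Theta$ with $|h-\bar h|\le r$, whose zeros all lie in $\{|\bar H|<\eta\}$, satisfies $\mathrm{dist}(h,F)<\varepsilon$.

If there were no such $\eta$, counterexamples $h^i$ for $\eta=1/i$ would have a subsequence converging to some $h\in\Theta\setminus F$. Fix $z\in Z$. Each $H^i$ has a zero $z_i\in U_z$, and $\bar H(z_i)\to0$ forces $z_i\to z$. Thus $H(z)=0$. This shows that $h\in F$, a contradiction.

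**Third claim.** By (A.4) and (A.6), after decreasing $r$,
$$m(\bar h)-m(h')\ge c|h'-\bar h|\qquad\text{for }h'\in F\text{ with }|h'-\bar h|\le2r .$$
By uniform continuity, there is $\varepsilon'\in(0,r)$ such that $m(\bar h)-m(h)\ge c|h-\bar h|-\varepsilon/2$ whenever $|h-\bar h|\le r$ and $\mathrm{dist}(h,F)<\varepsilon'$. For these kernels, apply Lemma A.4 with $\varepsilon/2$. For the others, apply the second claim with $\varepsilon'$ and $\Lambda=cr$.

**The corollary.** The third claim shows that a pinned kernel has a sharp basin in every regime. Conversely, suppose that some regime has a basin with $\psi(t)=ct$. Compare this with the first claim at a fixed $h\in F$ near $\bar h$, and let $\varepsilon\to0$. We get
$$\kappa(h-\bar h)\le-c|h-\bar h|+C|h-\bar h|^2,$$
so $\bar h$ is pinned.

For a basin of any shape, the same comparison gives $\kappa(h-\bar h)\le C|h-\bar h|^2$. If $\Theta$ is convex, applying this along segments of $F$ shows that $\kappa(h-\bar h)\le0$ on all of $F$. Thus $\bar h$ solves (LP). ∎

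### A.5. Proof of Proposition 3.5

By Sard's theorem, for each even $h$ and almost every $t$, zero is a regular value of $(1-t)H+t$. Integrating in polar coordinates around $\delta_0$ shows that almost every kernel of $\Delta_{\rm ev}$ satisfies (R2).

We now use the classical argument for reconstruction from zero crossings [9]. Identify $h$ with the form $\Phi_h$ of bidegree $(2R,2R)$ on $\mathbb P^1\times\mathbb P^1$ obtained from $(z_1z_2)^R\sum_sh_sz^s$.

The forms associated with complex even kernels have no common zero. Indeed, $\Phi_{\delta_0}$ does not vanish on $(\mathbb C^*)^2$, and the restriction of $\Phi_h$ to any one of the four remaining lines is arbitrary. Bertini's theorem states that a general member of a base-point-free linear system on a smooth complex projective variety is smooth. A smooth curve of bidegree $(2R,2R)$ is irreducible, since two complementary factors would have a common zero. Hence $\Phi_{\bar h}$ is irreducible for almost every $\bar h\in\Delta_{\rm ev}$.

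Two forms without a common factor have finitely many common zeros. Since all our forms have the same bidegree and kernels have unit mass, such an $\bar h$ satisfies
$$h\in\Delta,\quad H\text{ and }\bar H\text{ have infinitely many common zeros}\quad\Longrightarrow\quad h=\bar h. \tag{A.7}$$
If $\bar H$ changes sign, then $Z$ is infinite. Therefore $F=\{\bar h\}$. ∎

### A.6. Proof of Theorem 3.6

In this proof, $\mathbb T^k$ is a product of unit circles. Set
$$P_a(z)=\sum_ja_jz_j,\qquad z(\omega)=(e^{-is_j\cdot\omega})_{j\le k},$$
so that $\bar H=P_a\circ z$. Let $a^\circ=(1/k,\dots,1/k)$. We take $\rho_k\le1/(2k)$ and decrease it below, in a way that depends only on $k$. Probabilities refer to a uniform choice of $a\in\mathcal W$.

For almost every $\xi$, the points $\xi_1,\xi_2,\xi_3$ are not collinear, and $\sum_j\nu_j\xi_j\ne0$ for every nonzero $\nu\in\mathbb Z^k$. For each such $\nu$, we then have $\sum_j\nu_js_j\ne0$ when $R$ is large. By Weyl's criterion, $z(\omega)$ becomes equidistributed in $\mathbb T^k$ as $R\to\infty$.

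**Step 1: the limiting inverse filter.** Put $w=\sum_{j\ge2}a_jz_j$. Direct integration over the circle gives
$$\int|a_1z_1+w|^{-9/8}\,dz_1\le C\big||w|-a_1\big|^{-1/8}\le C\big||w|^2-a_1^2\big|^{-1/8}.$$
As a function of $(z_2,z_3)$, the expression $|w|^2-a_1^2$ is a trigonometric polynomial of degree one in each variable, and $a_2a_3$ is one of its coefficients. Lemma A.2 therefore shows that $1/P_a$ is bounded in $L^{9/8}(\mathbb T^k)$, uniformly on $\mathcal W$. By Vitali's theorem, $a\mapsto1/P_a$ is continuous in $L^1$.

Let $\Gamma(\nu)=\int z^\nu/P_{a^\circ}$. By symmetry, the numbers $\Gamma(e_j)$ are equal, and they sum to $k$. Thus $\Gamma(e_j)=1$.

By rotation invariance, $\Gamma(\nu)=0$ unless $\sum_j\nu_j=1$. In that case some coordinate is positive, say $\nu_1\ge1$. Writing now $w=z_2+\dots+z_k$, Cauchy's formula gives
$$\Gamma(\nu)=k\int(-w)^{\nu_1-1}z_2^{\nu_2}\cdots z_k^{\nu_k}\,\mathbf 1_{\{|w|<1\}} .$$
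For $\nu=e_1$, this is Kluyver's identity $\mathrm{meas}\{|w|<1\}=1/k$ [10].

For every other such $\nu$, we get $|\Gamma(\nu)|<1$. Indeed, on $\{|w|<1\}$, the integrand either has modulus less than one or is a nonconstant character. By the Riemann–Lebesgue lemma, there is $\chi\in(0,1/4]$ with
$$|\Gamma(\nu)|\le1-4\chi\qquad\text{for }\nu\notin\{e_1,\dots,e_k\}. \tag{A.8}$$

**Step 2: zeros that determine the weights.** Let $\zeta^\pi\in\mathbb T^k$ range over the orderings of the $k$-th roots of unity. Suppose that $v\in\mathbb R^k$ satisfies $P_v(\zeta^\pi)=0$ for all $\pi$. Comparing two orderings that differ by a transposition shows that all $v_j$ are equal. By compactness, there are $\varepsilon_0>0$ and $C_k\ge1$ such that
$$|v|\le C_k\max_\pi|P_v(z^\pi)|\qquad\text{if }\sum_jv_j=0\text{ and each }z^\pi\text{ is within }\varepsilon_0\text{ of }\zeta^\pi. \tag{A.9}$$

Since $k\ge3$, the coordinates of $\zeta^\pi$ span $\mathbb C$ over $\mathbb R$. So $P_{a^\circ}$ is a submersion at its zero $\zeta^\pi$. For small $\rho_k$, the function $P_a$ therefore has a zero $\zeta=\zeta^\pi(a)$ within $\varepsilon_0/2$ of $\zeta^\pi$. It can be chosen continuous in $a$, with coordinates that still span $\mathbb C$.

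Consider $f(t)=\sum_ja_j\zeta_je^{-i\xi_j\cdot t}$ for $t\in\mathbb R^2$. We have $f(0)=0$, and the Jacobian determinant at $0$ is a polynomial in $\xi$. This polynomial is nonzero. To see this, take two coordinates of $\zeta$ that span $\mathbb C$, give them the positions $(1,0)$ and $(0,1)$, and set the other positions to zero. By Fubini's theorem, for almost every $\xi$, the determinant is nonzero for almost every $a$ and all $\pi$.

By equidistribution, there are $\omega_R$ with $z(\omega_R)\to\zeta$. Then $\bar H(\omega_R+t/R)\to f(t)$ locally uniformly. Stability of the winding number gives zeros $t_R\to0$ of these functions. Thus, with probability tending to one, there are $\omega^\pi\in Z$ such that the points $z^\pi=z(\omega^\pi)$ satisfy the condition in (A.9).

**Step 3: regularity and integrability.** For large $R$, the points $s_1,s_2,s_3$ are not collinear. The map $\omega\mapsto(z_2/z_1,z_3/z_1)$ is then a measure-preserving finite covering of the two-dimensional torus.

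The linear map $a\mapsto P_a(z(\omega))$ from $\mathbb R^k$ to $\mathbb C$ is onto unless all $z_j$ agree up to sign. This happens for only finitely many $\omega$, and $\bar H$ is nonzero at these points for almost every $a$. By the parametric form of Sard's theorem, (R1) holds for almost every $a\in\mathbb R^k$. By homogeneity, it holds for almost every $a\in\mathcal W$.

Let $D(\omega)=|z_1-z_2||z_2-z_3||z_3-z_1|$. When $a_4,\dots,a_k$ and the total mass are fixed, the map $(a_1,a_2)\mapsto\bar H(\omega)$ has Jacobian $D(\omega)/2$. Hence $\mathbb P(|\bar H(\omega)|\le t)\le Ct^2/D(\omega)$, and
$$\mathbb E\int|\bar H|^{-9/8}\le C\int D^{-9/16}\le C', \tag{A.10}$$
with $C'$ independent of $R$. The last integral is finite because its worst singularity is $(|\alpha||\beta||\alpha-\beta|)^{-9/16}$, and $27/16<2$.

**Step 4: the inverse filter of $\bar h$.** Put $\eta=\chi/(4C_k)$. Choose a trigonometric polynomial $Q=\sum_{\nu\in\mathcal I}Q_\nu z^{-\nu}$ with $\|Q-1/P_{a^\circ}\|_{L^1}\le\eta$, where the finite set $\mathcal I$ contains every $e_j$. Then $|Q_\nu-\Gamma(\nu)|\le\eta$. Decrease $\rho_k$ so that $\|Q-1/P_a\|_{L^1}\le2\eta$ on $\mathcal W$.

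For $T>0$, the function $\min(|Q-1/P_a|,T)$ is continuous. By equidistribution, its integral along $z(\omega)$ has a limit at most $2\eta$, for every $a$. By (A.10), the part removed by truncation has expected integral $O(T^{-1/8})$, uniformly in $R$. Since $T$ is arbitrary, Markov's inequality shows that, with probability tending to one,
$$\int|Q\circ z-1/\bar H|\le3\eta .$$

Define the real numbers $u(s)=\int e^{-is\cdot\omega}/\bar H(\omega)\,d\omega$. For large $R$, the map $\nu\mapsto\sum_j\nu_js_j$ is injective on $\mathcal I$. So $\int e^{-is\cdot\omega}Q(z(\omega))\,d\omega$ equals $Q_\nu$ if $s$ is the image of some $\nu\in\mathcal I$, and equals zero otherwise. With (A.8), this gives
$$|u(s_j)-1|\le4\eta,\qquad u(s)\le1-4\chi+4\eta\quad\text{for }s\notin\{s_1,\dots,s_k\}.$$

**Step 5: the linear program.** Let $h\in F$, and let $t$ be its mass outside $\{s_1,\dots,s_k\}$. Write $h_{s_j}=(1-t)a_j+v_j$, so that $\sum_jv_j=0$. Both $H$ and $\bar H$ vanish at $\omega^\pi$, so $|P_v(z^\pi)|\le t$. By (A.9), $|v|\le C_kt$, and therefore $|h-\bar h|\le(2+C_k)t$.

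Finally, $\sum_ja_ju(s_j)=\int\bar H/\bar H=1$. Since $h\ge0$,
$$\kappa(h-\bar h)=\sum_sh_su(s)-1\le-t+4\eta C_kt+(1-4\chi+4\eta)t\le-2\chi t .$$
Thus $\bar h$ is pinned. ∎

### A.7. Proof of Theorem 4.1

We find $M\ge1$ and $\kappa_0>0$ with the following property. For every $h\in\Theta$ near $\bar h$ and every small $t>0$, there is $v$ such that
$$h+tv\in\Theta,\qquad|v|\le2,\qquad|V|\le M|H|,\qquad\kappa_h(v)\ge\kappa_0 .$$

In the first case, take $v_s=h_s-h_{-s}$. Then $V=2i\operatorname{Im}H$, so we may take $M=2$. Since $|H|\le1$,
$$\kappa_h(v)=2\int\frac{(\operatorname{Im}H)^2}{|H|^2}\ge\frac12\sum_s(h_s-h_{-s})^2 .$$
This is bounded away from zero near $\bar h$. The entries of $h$ are positive, so $h+tv\in\Delta$ for small $t$.

In the second case, choose a chart $\theta\mapsto h_\theta$ and a direction $e$ along which $m$ has a positive derivative at $\bar h$. For $h=h_\theta$, take $v=(h_{\theta+te}-h_\theta)/t$, with $e$ scaled so that $|v|\le2$. The other properties follow by continuity, since $|H|$ is bounded below near $\bar h$.

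Apply Lemma A.5 with $\rho=C_0+1$ and $\varepsilon=\kappa_0/2$. For small $r$, Lemma A.1 shows that its hypotheses hold whenever $\|x-\bar x\|\le r$ and $|h-\bar h|\le r$. Therefore, for every $y$ and $\sigma$,
$$L(x_t,h+tv)\le L(x,h)-t\kappa_0/2+C_1t^2<L(x,h)$$
for small $t>0$. Since $(x_t,h+tv)\to(x,h)$ as $t\to0$, the pair $(x,h)$ is not a local minimizer. ∎

### A.8. Proofs of the results of Section 5

**Proof of Theorem 5.1.** Deconvolving $y$ exactly by $h^0$ gives an image of bounded norm. By Lemma A.1, $\ell(h^0)\le\inf q+C\le\ell(\bar h)+C$. Lemma A.6 therefore applies to every kernel on the path.

In case (R1), fix $z\in Z$ and let $\eta$ be the minimum of $|\bar H|$ on the boundary of the disc $U_z$ of Section A.4. No transfer function on the path vanishes on this circle, so the winding number is constant along the path. It is zero for $h^0$, and it is $\pm1$ for every kernel within $r=\eta/2$ of $\bar h$.

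In case (R2), choose $\omega$ with $\bar H(\omega)=-\eta<0$. The real number $H(\omega)$ is positive for $h^0$ and never vanishes along the path. It is negative for every kernel within $r=\eta/2$ of $\bar h$. ∎

**Proof of Theorem 5.2.** Assume that $\bar h$ satisfies (A.7). By Lemma A.6, it suffices to find $\eta>0$ such that every $h\in\Theta$ whose zeros lie in $\{|\bar H|<\eta\}$ is within $\varepsilon$ of $\bar h$.

Otherwise, counterexamples $h^i$ for $\eta=1/i$ have a subsequence converging to some $h\in\Theta$ with $h\ne\bar h$. Since $H(0)=1$ and $\min H\le-\beta$, there are infinitely many disjoint segments joining $\{H>0\}$ to $\{H<0\}$. Each segment contains a zero of $H^i$ for large $i$. A limit point of these zeros is a common zero of $H$ and $\bar H$. This contradicts (A.7). ∎

**Proof of Theorem 5.3.** We combine a likelihood ratio with exponentially reliable tests, in the spirit of Schwartz [17]. For $g\in\Theta$, let
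$$\mathcal A_g=\big\{x:\ \mathbb P_b\big(d(\Psi(g\star x+\sigma_1b),g)>r\big)>e^{-\gamma N}\big\}.$$
By Markov's inequality, $\mathbb P(\bar x\in\mathcal A_g)\le e^{-\gamma N}$. In particular, $\bar x\notin\mathcal A_{\bar h}$ asymptotically.

Let $0<\varepsilon'<\min(\varepsilon,\gamma/2,1)$, and let $(x,h)$ minimize $L+m$. By Lemma A.4,
$$q(x)+m(h)\le L(x,h)+m(h)\le q(\bar x)+m(\bar h)+\varepsilon' .$$
Since $m$ is bounded on $\Delta$, (A.2) gives $\|x\|\le C$ and $\|h\star x-\bar h\star\bar x\|\le C\sigma$, with $C$ independent of $\varepsilon'$.

Apply Lemma A.3 with $\mathcal K'=\Theta$ and accuracy $\varepsilon'$. It provides $x'$ and $g$ within $\varepsilon'$ of $x$ and $h$. Because $2\varepsilon'<\gamma$, we must have $x'\notin\mathcal A_g$. Moreover,
$$\|g\star x'-\bar h\star\bar x\|\le(1+C)\varepsilon'+C\sigma. \tag{A.11}$$

Suppose that $d(g,\bar h)>2r$. Let $\mu_1$ and $\mu_2$ be the Gaussian measures with covariance $\sigma_1^2\mathrm{Id}$ and means $\bar h\star\bar x$ and $g\star x'$. The set $E=\{y':d(\Psi(y'),\bar h)\le r\}$ satisfies $\mu_1(E)\ge1/2$ and $\mu_2(E)\le e^{-\gamma N}$ for large $n$. The Cauchy–Schwarz inequality gives
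$$\tfrac14\le\mu_1(E)^2\le\mu_2(E)\int\Big(\frac{d\mu_1}{d\mu_2}\Big)^2d\mu_2\le\exp\Big(-\gamma N+\frac{N\|g\star x'-\bar h\star\bar x\|^2}{\sigma_1^2}\Big).$$
This contradicts (A.11) when $\varepsilon'$ and $\sigma$ are small and $n$ is large. Hence $d(h,\bar h)\le d(g,\bar h)+\varepsilon'\le2r+\varepsilon$. ∎
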